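# Random linear extensions in subquadratic amortized time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cost of drawing many almost uniform linear extensions of one partial order on $n$ elements. The best published bound for general orders is $O(n^2\log n)$ operations per sample, and $\Omega(n^2)$ comparisons are needed for the first sample. We show that the quadratic cost need only be paid once. Given constant-time access to the order relation and unit-cost real arithmetic, $k$ almost independent, almost uniform linear extensions of any partial order can be generated in expected time $\tilde O(n^2+kn^{23/12})$. The algorithm follows a billiard trajectory in the order polytope, and uses a container argument to avoid examining most of the constraints.

## 1. Introduction

Let $P=(N,\prec)$ be a partial order on $n\ge2$ elements. Its *linear extensions* are the total orders of $N$ in which $v$ precedes $w$ whenever $v\prec w$. We write $\Omega$ for the set of these, and $e(P)=|\Omega|$.

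Computing $e(P)$ is #P-complete [3], and statistics of $\Omega$, such as the average rank of an element, are usually estimated from random samples. This requires many samples from the same order.

Polynomial-time sampling was first achieved geometrically, by Dyer, Frieze and Kannan [7] and by Matthews [17]. Karzanov and Khachiyan [13] analysed a chain of adjacent transpositions. Bubley and Dyer [4] reweighted that chain and proved a mixing time of $O(n^3\log n)$. Wilson [23] obtained the same order for the unweighted chain, and Huber [12] for exact sampling.

Recently Wang [22] proved that the random-to-random shuffle of Ayyer, Schilling and Thiéry [1] mixes in $O(n\log n)$ steps. This gives a sample within variation distance $\varepsilon$ of uniform in $O(n^2\log(n/\varepsilon))$ operations. For a single sample, only the logarithm can be improved (see Section 6).

In this paper we show that later samples are cheaper by a power of $n$, whatever the width, height or density of $P$.

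**Theorem 1.** *Suppose that $v\prec w$ can be tested in constant time, and that real arithmetic and the drawing of uniform or Gaussian variables have unit cost. For every $P$, every $k\ge1$ and every $0<\varepsilon<1/2$, one can generate $k$ total orders whose joint law is within total variation distance $\varepsilon$ of that of $k$ independent uniform elements of $\Omega$, in expected time*
$$O\big((n^2+kn^{23/12})\log^c(nk/\varepsilon)\big),$$
*where $c$ is an absolute constant.*

The sampler is a billiard walk [11]. There are two obstacles to running it in subquadratic time.

First, elements of long chains collide very often. We slow them down by moving them in blocks, an idea familiar from multigrid Monte Carlo [10].

Second, there may be very many constraints to watch, even when collisions are rare. We discard most of them by enclosing the current point in a box with a short description. The box comes from the container method of Kleitman and Winston [14], which has been applied to posets in, for example, [20]. Since there are few possible boxes, the trajectory stays near its box for a long time. This step resembles the sample compression argument of [15].

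## 2. Notation and preliminaries

Let $L=\lceil C_0\log(nk/\varepsilon)\rceil$, where $C_0$ is a large constant. The notation $\tilde O$ hides fixed powers of $L$. An event is *negligible* if its probability is at most $(nL)^{O(1)}2^{-L}$. We shall exclude $O(kL^2)$ negligible events, and we choose $C_0$ so that their total probability is at most $\varepsilon/2$.

Let $A$ be the least power of two with $A^{12}\ge n$, and put $B=A^6$. Thus $n\le B^2=O(n)$. Let $T$ be the least power of two exceeding $C_1nL^3$, for a large constant $C_1$.

We work in the order polytope [21], scaled by $n$:
$$K=\{x\in[0,n]^N: x_v\le x_w\text{ whenever }v\prec w\}.$$
Let $\pi$ be the uniform distribution on $K$. If $x\sim\pi$, the order of its coordinates is a uniform element $\operatorname{ext}(x)$ of $\Omega$. Independently of this order, the set of coordinate values consists of $n$ independent uniform points of $[0,n]$.

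Let $q_v(x)$ be the least value of $|x_v-x_w|$ over elements $w\ne v$ comparable with $v$. For $U\subseteq N$, let $\operatorname{ht}(U)$ be the size of a largest chain in $U$. We write $D(\cdot\|\cdot)$ for relative entropy and $W_2$ for quadratic Wasserstein distance.

**Lemma 1.** *Let $x\sim\pi$ and $y>0$.*

(a) *The expected number of pairs with $|x_v-x_w|\le y$ is at most $ny$.*

(b) *For $U\subseteq N$, we have $\sum_{v\in U}\pi(q_v\le y)\le2y\operatorname{ht}(U)$.*

(c) *If $v\prec w$ and $j\ge1$, then $\pi(x_w-x_v>jy)\le\pi(x_w-x_v>y)^j$.*

(d) *For every law $\nu$ on $K$, we have $W_2(\nu,\pi)^2\le n^2D(\nu\|\pi)$. Hence, for sets $S,S'$ of positive measure,*
$$\operatorname{dist}(S,S')\le n\Big(\sqrt{\log(1/\pi(S))}+\sqrt{\log(1/\pi(S'))}\Big).$$

**Proof.** Part (a) follows from the description of the coordinate values.

For (b), fix all coordinates except $x_v$. The feasible values of $x_v$ with $q_v\le y$ have measure at most $2y$. The other coordinates range over a set of volume $n^{n-1}e(P-v)/(n-1)!$, while $K$ has volume $n^ne(P)/n!$. Thus $\pi(q_v\le y)\le2y\,e(P-v)/e(P)$. Edelman, Hibi and Stanley [9] showed that the sum of $e(P-v)$ over any antichain is at most $e(P)$. Now partition $U$ into $\operatorname{ht}(U)$ antichains.

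For (c), the function $y\mapsto\pi(x_w-x_v>y)$ is log-concave by the Brunn–Minkowski inequality, and equals 1 at 0.

For (d), Talagrand's inequality $W_2^2\le2D$ holds for the standard Gaussian conditioned on a convex set (see [5]). Take that set to be the order cone. Applying $n$ times the normal distribution function to each coordinate gives an injective $n/2$-Lipschitz map carrying this measure to $\pi$. The first inequality follows. The second follows by Marton's argument: apply the first to $\pi(\cdot\mid S)$ and $\pi(\cdot\mid S')$, and use the triangle inequality. □

Given an initial extension, Wang's algorithm [22, Corollary 1.3] attains variation distance $2^{-L}$ in $O(n^2L)$ operations. An initial extension is found by sorting the elements by their numbers of predecessors. We use this algorithm to draw $L+2$ independent points of $K$, in time $\tilde O(n^2)$. By excluding a negligible event, we may regard them as exactly $\pi$-distributed.

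The first $L$ points determine the chain of Section 3. One more determines a box in Section 5, and the last is the starting point.

## 3. The chain

Let $\hat z$ be the average of the first $L$ points. Divide $N$ into at most $2B$ *blocks*, according to the value of $\lfloor\hat z_v/B\rfloor$. In each block, for $r=A^2,A^2/2,\dots,1$ in turn, remove chains of exactly $r$ elements until none remains. We call the removed chains *strands*.

Let $r(v)$ be the size of the strand containing $v$, and define the *speed* of $v$ to be
$$s_v=r(v)^{-1/2}\in[1/A,1].$$
When strands of size $r<A^2$ are being removed, no block contains a chain of size $2r$. Therefore
$$\operatorname{ht}\{v:r(v)=r\}\le4rB\qquad(r<A^2).\tag{1}$$
The *span* of a chain at $x$ is the difference between its largest and smallest coordinates.

**Lemma 2.** *Outside a negligible event, the strands can be constructed in time $\tilde O(n^2)$, and each has span greater than $32BL$ with $\pi$-probability at most $e^{-L}$.*

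**Proof.** Call a pair $v\prec w$ *close* if $\pi(x_w-x_v\le2B)\ge1/16$. If $v$ and $w$ share a block, then $x_w-x_v\le2B$ at half or more of the $L$ points. For a pair that is not close, this has probability at most $2^L16^{-L/2}=2^{-L}$. We may therefore assume that all comparable pairs within blocks are close. The bound on spans now follows from Lemma 1(c), since $(15/16)^{16L}\le e^{-L}$.

By Lemma 1(a), there are at most $32nB$ close pairs. Label each remaining element by the size of the longest remaining chain in its block that ends there, truncated at $A^2$. Each element keeps the labels of its predecessors within the block in a heap. A strand is found by following predecessors of largest label.

Each label decreases at most $A^2$ times, and each decrease or removal is reported to the successors within the block. The total time is $\tilde O(n^2+A^2nB)=\tilde O(n^2)$. □

From now on we fix strands with these properties.

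A *mode* is a strand, or any set obtained from a strand by repeated division into lower and upper halves. There are fewer than $2n$ modes. Define a matrix $M$, with rows indexed by elements and columns by modes, by setting $M_{vJ}=s_v$ if $v\in J$, and $M_{vJ}=0$ otherwise.

Let $\Sigma=MM^{\mathsf T}$. It is positive definite, because singletons are modes. On a strand of size $r$, the modes of size $j$ contribute a matrix of norm $j/r$. Summing over $j$ gives
$$\|\Sigma\|\le2,\qquad\Sigma_{vv}\le s_v^2L.\tag{2}$$

One step of our chain, called a *flight*, proceeds from $x\in K$ as follows.

1. Choose a standard Gaussian vector $g$ indexed by the modes. Choose $\tau$ as the median of five uniform points of $[0,T]$.
2. Move for time $\tau$ with velocity $V=Mg$. On meeting a facet with normal $a$, reflect $g$ in the hyperplane orthogonal to $M^{\mathsf T}a$.

In the coordinates $\Sigma^{-1/2}x$, this is an ordinary billiard with standard Gaussian velocity. A billiard in a convex polytope is defined for almost every initial condition, has finitely many collisions in finite time, and preserves speed and phase volume [6, Chapter 6]. So if $x(0)\sim\pi$, then at each fixed time $t$,
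$$x(t)\sim\pi\quad\text{and}\quad V(t)\sim\mathcal N(0,\Sigma),\quad\text{independently.}\tag{3}$$

The natural norm for this chain is
$$\|y\|_*=|\Sigma^{-1/2}y|=\min\{|c|:Mc=y\}.$$
Let $K'$ be the polytope of points of $K$ at which every strand has span at most $40BL^2$. Let $\pi'$ be uniform on $K'$. By Lemma 2, $\pi(K\setminus K')$ is negligible.

**Lemma 3.** *If $x,x'\in K'$, then $\|x-x'\|_*^2\le|x-x'|^2+O(n^2L^5)$.*

**Proof.** Put $y=x-x'$, and let $\bar y_J$ be the average of $y$ over $J$. For a strand $C$ of size $r$, put $c_C=\sqrt r\,\bar y_C$. For a mode $J\subset C$ that is one half of a mode $J'$, put $c_J=\sqrt r\,(\bar y_J-\bar y_{J'})$. The sums telescope, so $Mc=y$. The whole strands contribute at most $|y|^2$ to $|c|^2$.

The quantity $|\bar y_J-\bar y_{J'}|$ is at most the sum of the spans of $J'$ at $x$ and $x'$. The spans of the modes of one size in $C$ add up to at most the span of $C$. Thus each smaller size contributes $O(rB^2L^4)$. Summing over sizes and strands gives $O(nB^2L^5)=O(n^2L^5)$. □

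## 4. The mixing

The next lemma is a billiard version of the entropy estimates of Lu [16] and of Mitra, Srinivasan, Wang and Wibisono [19] for smooth potentials. Its treatment of collisions and of the transport potential follows Wang's argument for coordinate paths [22]. For $L^2$ bounds on billiards with refreshment, see Eberle and Lörler [8].

**Lemma 4.** *Let $\lambda$ be uniform on a convex polytope $\Lambda$. Run an ordinary billiard $(X_t,V_t)$ in $\Lambda$, where $X_0$ has a law $\nu$ of bounded density and $V_0$ is an independent standard Gaussian. Let $\nu'$ be the law of $X_\tau$, with $\tau$ as above. Put $h=D(\nu\|\lambda)$ and $h'=D(\nu'\|\lambda)$. Then $h'\le h$, and*
$$3h'\le2h+\frac{\sqrt{80h}}{T}\,W_2(\nu',\lambda).$$

**Proof.** Let $\gamma$ be the standard Gaussian law. A law with mean $u$ and second-moment matrix $\Theta$ has entropy relative to $\gamma$ at least $|u|^2/2$. This entropy is also at least $f(\Theta)/2$, where
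$$f(\Theta)=\operatorname{tr}\Theta-n-\log\det\Theta\ge0.$$

For every $t$, the law of $(X_t,V_t)$ has entropy $h$ relative to $\lambda\otimes\gamma$. By convexity, that of $(X_\tau,V_\tau)$ has relative entropy at most $h$. Write $\Theta=\mathbf E[V_\tau V_\tau^{\mathsf T}\mid X_\tau]$. The chain rule gives
$$\mathbf E\big|\mathbf E[V_t\mid X_t]\big|^2\le2h,\qquad\mathbf Ef(\Theta)\le2(h-h').\tag{4}$$

By Brenier's theorem [2], an optimal transport from $\nu'$ to $\lambda$ is the gradient of a convex function $\psi$. We may take $\psi$ finite on $\mathbb R^n$, with all subgradients in $\Lambda$. By McCann's theorem [18, Theorem 4.4], its almost-everywhere Hessian $H$ satisfies $\det H=d\nu'/d\lambda$, $\nu'$-almost everywhere.

Let $\psi_\delta$ be a mollification of $\psi$. It is smooth and convex, and its gradient lies in $\Lambda$. As $\delta\to0$, its gradient and Hessian converge almost everywhere to $\nabla\psi$ and $H$. Consider
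$$\varphi(t)=\langle V_t,\nabla\psi_\delta(X_t)-X_t\rangle.$$
Between collisions, $\varphi'=\langle V_t,(\nabla^2\psi_\delta-I)V_t\rangle$. At a collision, $V_t$ changes by a positive multiple of the inward normal. Since $\nabla\psi_\delta(X_t)\in\Lambda$, the jump of $\varphi$ is nonnegative.

The density of $\tau$ is $\omega(t)=30t^2(T-t)^2/T^5$, which vanishes at both ends. Integration by parts therefore gives
$$\int_0^T\omega\,\langle V_t,(\nabla^2\psi_\delta(X_t)-I)V_t\rangle\,dt\le-\int_0^T\omega'\varphi\,dt.$$
Take expectations and let $\delta\to0$, using Fatou's lemma on the left and dominated convergence on the right. Put $d(t)^2=\mathbf E|\nabla\psi(X_t)-X_t|^2$. By (4) and Cauchy–Schwarz,
$$\mathbf E\operatorname{tr}\big((H(X_\tau)-I)\Theta\big)\le\sqrt{2h}\int_0^T|\omega'(t)|\,d(t)\,dt\le\frac{\sqrt{80h}}T\,W_2(\nu',\lambda).$$
Here we used $\int\omega'^2/\omega=40/T^2$ and $\int\omega d^2=W_2(\nu',\lambda)^2$.

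Finally, $\operatorname{tr}(H\Theta)\ge n+\log\det H+\log\det\Theta$. So the left side is at least $h'-\mathbf Ef(\Theta)$, which is at least $3h'-2h$ by (4). □

**Lemma 5.** *Run flights in $K'$, starting from $\pi'$, and record $\operatorname{ext}(x)$ after every $m$ flights. For a suitable $m=O(L^2)$, the first $k$ records are within variation distance $k\big(2e^{-L}+\pi(K\setminus K')\big)$ of independent uniform extensions.*

**Proof.** Apply Lemma 4 to $\Sigma^{-1/2}K'$. In the original coordinates, $D(\pi'\|\pi)\le1$ and $D(\nu'\|\pi)\le h+1$. Lemma 1(d) and the triangle inequality give $W_2(\nu',\pi')\le2n\sqrt{h+1}$. By Lemma 3, the Wasserstein distance in the norm $\|\cdot\|_*$ is $O(nL^{5/2}\sqrt{h+1})$. For large $C_1$, therefore,
$$3h'\le2h+\tfrac1{20}\sqrt{h(h+1)},\qquad\text{and so}\qquad h'\le0.7h+0.01.$$

Suppose the initial density with respect to $\pi'$ is at most $e^{3knL}$. After $m_0=O(L)$ flights the relative entropy is at most $1/8$. By Pinsker's inequality, the variation distance from $\pi'$ is then at most $1/4$.

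Now let $\nu$ have density at most $e^{2knL}$, a property that flights preserve. If its distance from $\pi'$ is $\delta\ge e^{-L}$, then $\nu-\pi'=\delta(\nu_+-\nu_-)$, where $\nu_\pm$ are laws with densities at most $e^{3knL}$. Thus $m_0$ flights halve the distance. After $m=2Lm_0$ flights it is at most $e^{-L}$.

Condition on the first $i<k$ records. Histories of probability less than $e^{-L}|\Omega|^{-k}$ have total probability at most $e^{-L}$. Given any other history, the current point has density at most $e^L|\Omega|^k\le e^{2knL}$, by stationarity. The next record is then within $e^{-L}+\pi(K\setminus K')$ of uniform. Summing over $i$ completes the proof. □

## 5. The simulation

It remains to simulate a flight in $K$, started from $\pi$, in expected time $\tilde O(nT/A)=\tilde O(n^{23/12})$.

For each mode $J$ we store $g_J$, the time when it last changed, and its integral up to that time. Each element lies in at most $L$ modes. Evaluating a coordinate or performing a reflection therefore takes time $O(L)$, and free motion requires no work. The difficulty is to find the collisions.

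A *constraint* is either a comparable pair or a boundary inequality. A pair $e=(v,w)$, with $v\prec w$, has slack $x_w-x_v$ and speed $s_e=\max(s_v,s_w)$. The inequalities $x_v\ge0$ and $x_v\le n$ have slacks $x_v$ and $n-x_v$, and speed $s_v$.

The following lemma is proved in Appendix A.

**Lemma 6 (Boxes).** *Let $G$ be a set of comparable pairs, $z\in K$, and $\Delta$ a positive integer. In time $\tilde O(n+|G|)$ one can compute $G'\subseteq G$ and numbers $a_v,b_v$, possibly infinite, with the following properties.*

(a) *Each element lies in fewer than $2\Delta$ pairs of $G'$.*

(b) *If $(v,w)\in G\setminus G'$, then $b_v\le a_w$.*

(c) *The box $Q=\prod_v[a_v-1,b_v+1]$ contains $z$.*

(d) *The finite numbers among the $a_v,b_v$ take at most $2n/\Delta$ distinct values.*

(e) *For fixed $G$ and $\Delta$, there are at most $(2n)^{4n/\Delta}$ possible outputs.*

We say that the pairs of $G\setminus G'$ are *dropped* by $Q$. An element $v$ is *exposed* for $Q$ at $x$ if $x_v\le a_v+AL^2$ or $x_v\ge b_v-AL^2$.

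### 5.1. The procedure

We recurse over dyadic subintervals $I$ of $[0,T]$, down to length $\eta=2^{-L}$. Each interval has a *sleeping* list $\mathcal S_I$ and a *watched* list $\mathcal W_I$.

For the root interval, apply Lemma 6 to all comparable pairs, with $\Delta=T/A$ and with the point reserved in Section 2. The set $G'$ is the root's sleeping list, and its watched list is empty. This takes time $\tilde O(n^2)$. It is done only once, and its result is used for every flight.

Any other interval $I=[t,t+R]$ inherits copies of its parent's lists, and is processed as follows.

1. Move every sleeping pair with $s_e>R/B$ to the watched list. If $R\ge B/A$, apply Lemma 6 to the remaining sleeping pairs, with $z=x(t)$ and $\Delta=R/A$. This gives a box $Q_I$ and the list $\mathcal S_I=G'$. If $R<B/A$, no sleeping pairs remain.
2. If $R=A$, sort the coordinates and add the $2n$ boundary inequalities to the watched list. Then consider each ancestor having a box, and let $R'$ be its length. For every $v$ exposed for that box at $x(t)$, watch all comparable pairs $\{v,w\}$ with
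$$|x_v-x_w|\le2AL^2\min(1,R'/B).$$
3. Delete from the watched list all duplicates, and every constraint $e$ whose slack exceeds $2RL^2s_e$. The result is $\mathcal W_I$.
4. If $R\le A$ and $\mathcal W_I$ is empty, move freely through $I$. Otherwise, if $R=\eta$, move through $I$, reflecting at the watched constraints. In all other cases, process the two halves of $I$ in order.

We stop on reaching time $\tau$. The sleeping lists depend on the trajectory only through the outputs of Lemma 6. This will allow us to count the possible boxes.

### 5.2. Typical flights

For the analysis, define all lists and boxes using the true trajectory on $[0,T]$. Call the flight *typical* if the following hold.

(T1) Initially, $|g_J|\le L$ for all $J$.

(T2) At every multiple of $\eta$:

- $|V_v|\le s_vL^2$ for all $v$;
- each interval $[i,i+1]$, with $i$ an integer, contains at most $L^2$ coordinates;
- at most one constraint has slack at most $4nL^2\eta$.

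(T3) At every integer time, all strands have span at most $32BL$.

(T4) If $I$ has length $R$ and a box $Q_I$, then at every multiple $t$ of $A$ in $I$,
$$\operatorname{dist}(x(t),Q_I)^2\le C_2LnAR,$$
where $C_2$ is a large constant.

**Lemma 7.** *A flight started from $\pi$, independently of the preprocessing, is typical outside a negligible event.*

**Proof.** Condition (T1) follows from the Gaussian tail bound, and (T3) from Lemma 2 and (3).

At a fixed time, the first two parts of (T2) fail with probabilities at most $2ne^{-L^3/2}$ and $n/(L^2)!$, by (2) and (3). The coordinate values are independent and uniform, so the third fails with probability $O(n^4L^4\eta^2)$. A union bound over $T/\eta+1$ times proves (T2).

For (T4), put $p=nA/R$. If $p<1$, the bounds are all infinite, as the construction in Appendix A shows. So assume $p\ge1$.

Consider first the root. Its box contains the sample from which it was built, and there are at most $(2n)^{4p}$ possible boxes. Except with probability $2^{-L}$, it therefore has $\pi$-measure at least $2^{-L}(2n)^{-4p}$. By Lemma 1(d), a point drawn from $\pi$ is then within distance $O(n\sqrt{Lp})$ of the box, except with probability $2^{-L}$. As $n\le T$, this proves (T4) for the root.

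For the other intervals, condition on the preprocessing. Fix a nonempty box $Q$, and let $F(x)=\operatorname{dist}(x,Q)$. This function is 1-Lipschitz and is differentiable off the boundary of $Q$. By (3), the trajectory almost surely spends zero time on that boundary. Hence, for $t_0<t$,
$$F(x(t))-F(x(t_0))=\int_{t_0}^t\langle\nabla F(x(u)),V(u)\rangle\,du.$$
Given $x(u)$, the integrand is a centred Gaussian of variance at most 2, by (2) and (3). Jensen's inequality gives, for $y>0$,
$$\mathbf E\exp\Big(y\,\frac{F(x(t))-F(x(t_0))}{t-t_0}\Big)\le e^{y^2}.$$
Consequently, if $t-t_0\le R$,
$$\mathbf P\big(F(x(t))-F(x(t_0))>2Ry\big)\le e^{-y^2}.\tag{5}$$

The box $Q_I$ is determined by the outputs of Lemma 6 at $I$ and its ancestors. Their lengths are $R,2R,4R,\dots$, so there are at most $(2n)^{8p}$ possibilities for $Q_I$. Apply (5) to all of them, with $t_0$ the start of $I$ and $y^2=C_2Lp/4$. Since $x(t_0)\in Q_I$, the required bound fails only with negligible probability. There are $(nL)^{O(1)}$ choices of $I$ and $t$, which completes the proof. □

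**Lemma 8.** *A typical flight is simulated correctly, and meets none of the additional facets of $K'$.*

**Proof.** Reflections preserve $|g|$, so $|V|\le2\sqrt nL$ throughout, by (T1) and (2). By (T2), each dyadic interval of length $\eta$ contains at most one collision. Every value of $V$ is therefore attained at a multiple of $\eta$, and $|V_v|\le s_vL^2$ at all times. With (T3), this keeps all spans below $40BL^2$.

Suppose a constraint $e$ is met during an interval $I$ of length at most $A$. We must show that $e\in\mathcal W_I$. The velocity bound ensures that step 3 never deletes $e$, at $I$ or at any ancestor. If $e$ is a boundary inequality, step 2 adds it.

If $e=(v,w)$ is a pair, then before length $A$ is reached it has been either moved to the watched list or dropped. Suppose it was dropped at length $R'$. Then $s_e\le\min(1,R'/B)$. At the start of the interval of length $A$ containing $I$, its slack is therefore at most $2AL^2\min(1,R'/B)$. Since $b_v\le a_w$, one of $v,w$ is exposed, and step 2 adds $e$. □

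### 5.3. The running time

**Lemma 9.** *The expected work of the procedure, restricted to the event that the flight is typical, is $\tilde O(nT/A)$.*

**Proof.** There are $O(L)$ levels of recursion. There are $O(T/A)$ intervals of length at least $A$, so we may spend $\tilde O(n)$ on each of them. Apart from this and step 2, the work at an interval is $\tilde O(1)$ times the size of its parent's lists. We bound the three contributions separately.

*Sleeping lists.* An interval of length $R$ has $|\mathcal S_I|\le nR/A$, by Lemma 6(a). The total on one level is at most $nT/A$.

*Step 2.* Consider a box belonging to an interval of length $R'\ge B/A$, and put $\rho=(R')^{2/3}\ge A$. If $v$ is exposed, then $x_v$ is either within $\rho L^2+1$ of one of the finite bounds, or more than $\rho$ from $[a_v-1,b_v+1]$.

Lemma 6(d) and (T2) limit the number of elements of the first kind, and (T4) limits the second. The number of exposed elements is therefore
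$$\tilde O\Big(\frac{nA\rho}{R'}+\frac{nAR'}{\rho^2}\Big)=\tilde O\big(nA(R')^{-1/3}\big).$$
It is also at most $n$. For each exposed element we examine $\tilde O(1+A\min(1,R'/B))$ coordinates, by (T2). Since
$$(R')^{-1/3}\min(1,R'/B)\le B^{-1/3}=A^{-2},$$
each execution of step 2 takes time $\tilde O(n)$.

*Watched lists.* Let $I$ have length $R$, and put $y=2RL^2$. It suffices to show that the expected size of $\mathcal W_I$, restricted to typical flights, is $\tilde O(ny/A)$. An interval that is not visited contributes zero.

By (3), the boundary inequalities contribute at most $2y$. By Lemma 1(a), the pairs of speed $1/A$ contribute at most $ny/A$.

Charge any other pair $e$ to an endpoint $v$ with $s_v=s_e$. Then $r(v)<A^2$, and $v$ is charged only if $q_v\le ys_v$ at the start of $I$. We claim that $v$ is charged $\tilde O(Bs_v/A)$ times.

- If $R>A$, all pairs charged to $v$ came from the sleeping list of the ancestor whose length lies in $[Bs_v,2Bs_v)$. By Lemma 6(a), there are at most $4Bs_v/A$ of them.
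- If $R\le A$, their other endpoints lie within $2AL^2s_v$ of $x_v$. By (T2), there are $\tilde O(As_v)$ of them, and $A\le B/A$.

Now sum over strand sizes $r<A^2$. By Lemma 1(b) and (1), the expected number of charges is at most
$$\sum_r\tilde O\Big(\frac{B}{A\sqrt r}\Big)\cdot\frac{2y}{\sqrt r}\cdot4rB=\tilde O(B^2y/A)=\tilde O(ny/A).\qquad\square$$

**Proof of Theorem 1.** Perform the preprocessing, in time $\tilde O(n^2)$. From the reserved starting point, simulate $km$ flights in $K$, and output $\operatorname{ext}(x)$ after every $m$ of them.

Each true flight starts from $\pi$, so by Lemma 7 each is typical outside a negligible event. Since $\pi(K\setminus K')$ is negligible, the starting point can be coupled with one drawn from $\pi'$. By Lemma 8, the simulation then agrees with the process of Lemma 5. The errors so far total at most $\varepsilon/2$, by the choice of $C_0$.

By Lemma 9, the expected work outside the excluded events is at most some $Z=\tilde O(n^2+kn^{23/12})$. Stop the algorithm after $2Z/\varepsilon$ operations, and in that case output $k$ copies of a fixed extension. By Markov's inequality, this adds at most $\varepsilon/2$ to the error. The excluded events now contribute $O(Z)$ to the expected time, which is therefore $O(Z)$. □

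## 6. Lower bounds and related chains

The term $n^2$ cannot be removed when $P$ is accessed by comparisons. Suppose a sampler with error $\varepsilon$ makes $q$ comparisons on average on the antichain. Choose an ordered pair $(v,w)$ uniformly at random. On the antichain, the sampler places $w$ before $v$ with probability $1/2$, and compares them with probability at most $q/\binom n2$.

Unless it compares them, it behaves identically on the order whose only relation is $v\prec w$. Hence $q\ge(\frac12-\varepsilon)\binom n2$.

The samplers of [4,13,22] move from one extension to the next by adjacent transpositions. On the antichain, two independent uniform extensions disagree on $n(n-1)/4$ pairs on average. Any method that performs such transpositions one at a time therefore needs $\Omega(n^2)$ operations for each further independent sample, however much preprocessing is allowed.

The exponent $23/12$ comes from two requirements. Lemma 3 needs $B=\tilde O(\sqrt n)$ if flights are to have length $\tilde O(n)$, and the count of exposed elements needs $B\ge A^6$. We do not claim that it is optimal. The only lower bound we know for the cost of a further sample is $\Omega(n)$.

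## 7. Conclusions

After nearly quadratic preprocessing, almost independent, almost uniform linear extensions of any partial order can be generated in amortized expected time $\tilde O(n^{23/12})$. The result concerns approximate sampling and counts operations on real numbers. We have not analysed its bit complexity, and it does not reduce the cost of a single sample. It would be interesting to know whether the amortized cost can be made nearly linear.

## Appendix A. Construction of the boxes

**Proof of Lemma 6.** Regard $G$ as a directed graph, with arcs from smaller to larger elements. Initially all elements are unmarked, $a_v=-\infty$ and $b_v=+\infty$. Call an element *active* while it has at least $\Delta$ unmarked out-neighbours.

Visit the elements in decreasing order of $z$. If the visited element $u$ is active, do the following.

1. Record the pair $(u,t)$, where $t=\lfloor z_u\rfloor$.
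2. Mark each unmarked out-neighbour $w$ of $u$, and set $a_w=t$.
3. Set $b_v=t$ for each $v$ that has just become inactive.

Retain an arc $(v,w)$ if $w$ is unmarked at the first moment when $v$ is inactive. Here the markings of step 2 are simultaneous, and the moment may be the start of the sweep. Each element then retains fewer than $\Delta$ outgoing arcs.

If $(v,w)$ is not retained, then $a_w$ was set no later than $b_v$. The recorded values do not increase, so $b_v\le a_w$.

When $a_w$ is set, we have $z_w\ge z_u\ge a_w$. Every element is inactive once it has been visited. So when $b_v$ is set, we have $z_v\le z_u<b_v+1$.

Each record marks at least $\Delta$ new elements, so there are at most $n/\Delta$ records. In particular, there are none if $\Delta>n$. Given $G$ and $\Delta$, the sequence of records determines the retained arcs and all the bounds. There are at most $(n(n+1)+1)^{n/\Delta}\le(2n)^{2n/\Delta}$ such sequences. By maintaining the number of unmarked out-neighbours of each element, we perform the sweep in time $\tilde O(n+|G|)$.

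Now apply the mirror image of this sweep to the retained arcs. It visits elements in increasing order of $z$, uses in-neighbours, rounds upwards, and exchanges the roles of $a$ and $b$. Let $G'$ consist of the arcs that survive both sweeps. For each element, take the larger of its two lower bounds and the smaller of its two upper bounds.

All in-degrees and out-degrees of $G'$ are less than $\Delta$, which gives (a). Properties (b) and (c) hold for each sweep and are preserved when the bounds are combined. The two sequences of records give (d) and (e). □
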